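# Symmetric Mixing and the Convergence of Distributed Stochastic Subgradient Iterates under Slow Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed stochastic subgradient methods are known to approach the critical set of a nonsmooth nonconvex problem. This does not tell us whether the agents ever settle on one point. We answer this question for step sizes proportional to $k^{-a}$ and consensus weights proportional to $k^{-b}$, where $0\le b<a\le1$. The mixing matrix $W$ is fixed, irreducible and doubly stochastic, with positive diagonal.

For $a>1/2$ and bounded martingale noise, bounded iterates converge almost surely to a common critical point for all locally Lipschitz subanalytic losses *if and only if $W$ is symmetric or $b<2a-1$*. The same criterion holds for every $a\in(0,1]$ when these losses have locally Lipschitz gradients and there is no noise. The main tool is a convergence theorem for the stochastic subgradient method on a tame objective that changes with time.

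## I. Introduction

A network of $n$ agents is to solve

$$\min_{\theta\in\mathbb R^m}F(\theta):=\sum_{i=1}^n f_i(\theta),\tag{1}$$

where the locally Lipschitz loss $f_i$ is private to agent $i$. At iteration $k$, each agent takes a noisy subgradient step of size $\gamma_k$ and moves toward its neighbors with weight $\beta_k$. A constant weight gives the method studied in [1], [2]. Vanishing weights are the standard way to suppress noise on the links [3].

In neural network training and low-rank estimation, critical points form continua. The agents may then agree with one another, approach the critical set, and still drift along it forever. Their disagreement is typically of order $\gamma_k/\beta_k$, so even for smooth losses each step of their average has a bias of order $\gamma_k^2/\beta_k$. We call consensus *slow* when these biases are not summable. We show that in this regime convergence is decided by the symmetry of the mixing matrix.

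### A. Related works

Kungurtsev [1] analyzed the method on undirected graphs for maxima of smooth functions, building on [4]. Swenson et al. [5] allowed vanishing consensus weights. Zhang, Xiao and Liu [6] treated losses that are not Clarke regular, extending the centralized theory of [7]. These results concern limit points. For smooth losses, Zeng and Yin [8] viewed decentralized gradient descent as descent on a penalized objective. They proved convergence of the whole sequence for a *fixed* step under a Kurdyka–Łojasiewicz condition, and stationarity of limit points for decreasing steps.

Even with one agent, convergence of the iterates needs more than smoothness [9]. For analytic objectives and noisy gradients, it was proved for $a>3/4$ by Tadić [10] and for $a>2/3$ by Dereich and Kassing [11]. For nonsmooth tame objectives, Lai and Song [12] and Chzhen and Schechtman [13] treated exact subgradients with steps of order $1/k$. The objective is fixed in these works. Classical results on time-dependent gradient systems, such as [14], need a perturbation that is at least integrable, which excludes slow consensus.

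We borrow several ideas. Comparing iterates with strata of different dimensions comes from [12], [13]. Lemma 3 uses the curve selection arguments of Kurdyka [15] and of Daniilidis and Drusvyatskiy [16]. Lemma 4 is a version for gradient fields of estimates on stratified vector fields due to Parusiński [17]; see also [18].

### B. Contributions

Theorem 1 gives the necessary and sufficient condition stated in the abstract. With symmetric mixing, the consensus error may vanish at an arbitrarily small polynomial rate. With *any* nonsymmetric mixing matrix, slow consensus makes the agents rotate forever on some quartic problem. In particular, bounded runs of ordinary decentralized gradient descent with $0<a\le1/2$ converge for all analytic losses exactly when $W$ is symmetric.

Theorem 2 is the underlying result for time-dependent objectives. It does not require the effect of the changing objective to be summable. As in [1], boundedness of the iterates is a hypothesis throughout.

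## II. Assumptions and Preliminaries

### A. System model

We write $\partial$ for the Clarke subdifferential [19]. Agent $i$ holds $x_i^k\in\mathbb R^m$, and $\mathbf x^k$ is the stack of these vectors. Matrices of size $n$ act on stacks blockwise.

**Assumption 1.** The matrix $W$ is doubly stochastic and irreducible, with positive diagonal.

Thus $\|W-\mathbf 1\mathbf 1^T/n\|=1-\lambda$ for some $\lambda>0$. Put $L=I-W$.

Fix a polynomially bounded o-minimal structure on the real field that contains all power functions, such as $\mathbb R_{\rm an}^{\mathbb R}$ [20]. The words *definable* and *tame* refer to this structure.

**Assumption 2.** Each $f_i$ is locally Lipschitz, and its restriction to every ball is definable.

**Assumption 3.** The iterates are adapted to a filtration $(\mathcal F_k)$. The oracle returns $\mathbf y^k=\mathbf g^k+\delta M^k$ with $g_i^k\in\partial f_i(x_i^k)$. The oracle noise $\delta M^k$ and the link noise $\zeta^k$ are $\mathcal F_{k+1}$-measurable and have mean zero given $\mathcal F_k$. Moreover,

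$$\|\delta M^k\|\le B(\|\mathbf x^k\|),\qquad \|\zeta^k\|\le Ck^{-\sigma},$$

for a nondecreasing function $B$ and constants $C$ and $\sigma>1/2$.

### B. Some examples

Assumption 2 holds for all locally Lipschitz subanalytic functions. These include finite maxima of analytic functions and the finite-sample losses of networks built from rectified linear units, max-pooling, sigmoids and $\ell_1$ norms. Clarke regularity is not needed.

If each message carries bounded zero-mean noise, as with dithered quantization, then $\zeta^k=O(\beta_k)$. Assumption 3 covers this when $b>1/2$. With exact links, $\zeta^k=0$.

### C. Tools from tame geometry

We write $\lesssim$ for an inequality up to a constant. In a definable family, constants and numbers of pieces are uniform in the parameters, and all constructions are definable in them.

**(T1)** We use definable choice, cell decomposition and the monotonicity theorem [20]. A definable function of $t$ is eventually zero or asymptotic to a multiple of a power of $t$. Its derivative satisfies $|tv'|\lesssim|v|$ for large $t$. If it is bounded, then $v'(t)=O(t^{-1-\varepsilon})$ for some $\varepsilon>0$.

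**(T2)** [21] A definable family of sets splits into finitely many definable families of sets $S$ with two properties. Any $x,x'\in S$ are joined in $S$ by an arc of length $\lesssim\|x-x'\|$. Also, $S$ is a uniformly Lipschitz graph over a subset of a subspace of dimension $\dim S$, taken from a fixed finite list.

**(T3)** [22, Theorem 1.3.5 and Definition 1.3.3(3)] A definable family of closed $N$-dimensional sets $X$ has closed definable filtrations $X^0\subset\dots\subset X^N=X$ as follows. Each $X^j\setminus X^{j-1}$ is empty or a $C^1$ manifold of dimension $j$, with tangent projectors $P_x$.

Given $x=x_0\in X^j\setminus X^{j-1}$, let $e_i$ be the dimension of the stratum of $x_i$. Put $d_i=\operatorname{dist}(x,X^{e_i-1})$, and let $x_{i+1}$ attain this distance. Stop when $d_i=\infty$. Then

$$\|(I-P_x)P_{x_1}\cdots P_{x_i}\|\lesssim d_0/d_i\quad(i\ge1),$$

$$\|(P_x-P_{x'})P_{x_1}\cdots P_{x_i}\|\lesssim\|x-x'\|/d_i\quad(i\ge0),$$

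for all $x'\in X^j\setminus X^{j-1}$ with $\|x-x'\|\le d_0$.

**(T4)** [23] Let $V$ be an $M$-Lipschitz vector field on a subset $S$ of Euclidean space, with $|\langle V(x),x'-x\rangle|\le M\|x-x'\|^2$ on $S$. Then some globally defined $C^1$ function $h$ satisfies $h=0$ and $\nabla h=V$ on $S$, and $\operatorname{Lip}\nabla h\lesssim M$. It is given by an explicit infimum and convex envelope, so it is definable in the data.

## III. Algorithm and Main Results

**Algorithm 1.** For $k=1,2,\dots$, each agent obtains $y_i^k$ and sets

$$x_i^{k+1}=x_i^k+\beta_k\sum_jW_{ij}(x_j^k-x_i^k)-\gamma_ky_i^k+\zeta_i^k.$$

In stacked form,

$$\mathbf x^{k+1}=\mathbf x^k-\beta_kL\mathbf x^k-\gamma_k\mathbf y^k+\zeta^k.\tag{2}$$

**Assumption 4.** $\gamma_k=\gamma_1k^{-a}$ and $\beta_k=\beta_1k^{-b}$, where $\gamma_1>0$, $0<\beta_1\le1$ and $0\le b<a\le1$.

**Theorem 1.** *Let Assumptions 1–4 hold.*

*(i) Suppose that either (I) $a>1/2$, or (II) the $f_i$ have locally Lipschitz gradients and $\delta M^k=\zeta^k=0$. If $W=W^T$ or $b<2a-1$, then almost surely on the event $\sup_k\|\mathbf x^k\|<\infty$, there is a point $\theta^*$ such that*

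$$x_i^k\to\theta^*\ \text{ for every }i,\qquad 0\in\sum_i\partial f_i(\theta^*).$$

*(ii) If $W\ne W^T$ and $b\ge2a-1$, there are quartic polynomials $f_i$ on $\mathbb R^2$ and a common initial point for which the noiseless iterates are bounded and do not converge. The limit points of each agent form the whole unit circle, which is $\operatorname{argmin}F$.*

When the $f_i$ are Clarke regular, the inclusion in (i) says that $0\in\partial F(\theta^*)$.

**Theorem 2.** *Let $\Pi$ be the orthogonal projector onto a subspace $E\subset\mathbb R^N$. Let $\Phi:\mathbb R^N\times[1,\infty)\to\mathbb R$ be definable, with $\Phi(\cdot,t)$ Lipschitz with constant $\Lambda(t)=Ct^\alpha$, where $0\le\alpha<1/2$. Let $x_k\in E$ be adapted, and let $\xi_k$ be martingale differences with $\|\xi_k\|^2\le Ck^{-1-\kappa}$, where $\kappa>0$. Then $x_k$ converges almost surely on the event that it is bounded and, for all large $k$,*

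$$x_{k+1}=x_k-\tfrac1k\Pi g_k+\xi_k,\qquad g_k\in\partial_x\Phi(\hat x_k,k),\qquad\Lambda(k)\|\hat x_k-x_k\|\le k^{-\kappa}.\tag{3}$$

The proof has four steps.

1. We build nearly identical coordinates in which the drift is small near a prescribed level of $\Phi$.
2. We single out finitely many moving levels. We label the levels between them so that all the geometry changes slowly at a fixed label.
3. By induction on dimension, we show that away from the special levels the label of $\Phi(x_k,k)$ descends.
4. It follows that the distance to the special levels is summable with weights $1/k$. Step 1 then gives convergence.

## IV. Convergence Analysis

### A. Consensus

Let $\mathbf z^k$ be the stack of the deviations of the $x_i^k$ from their mean.

**Lemma 1.** *Almost surely on the event of boundedness,*

$$\|\mathbf z^k\|=O\big(k^{b-a}+k^{b/2-\sigma}\sqrt{\log k}\big).$$

*The second term is absent if $\zeta^k=0$.*

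*Proof.* Since $b<1$, comparison with multiples of $k^{b-p}$ gives, for nonnegative $u_k$,

$$u_{k+1}\le(1-\lambda\beta_k)u_k+O(k^{-p})\ \Longrightarrow\ u_k=O(k^{b-p}),\tag{4}$$

and likewise with $o$ in place of $O$. The matrix $I-\beta_kL$ contracts zero-sum stacks by the factor $1-\lambda\beta_k$. Hence the initial condition and the terms $\gamma_k\mathbf y^k$ contribute $O(k^{b-a})$. The link noise contributes a weighted martingale sum. By (4), the squares of its increment bounds add up to $O(k^{b-2\sigma})$. Apply Azuma's inequality and the Borel–Cantelli lemma. ∎

### B. Definable estimates and adapted coordinates

**Lemma 2.** *For a definable family of functions $\psi$ on $\mathbb R^j$, there are closed definable sets $Z$ of dimension less than $j$, off which*

$$\|\nabla\psi\|\lesssim|\psi|/\operatorname{dist}(\cdot,Z).$$

*Proof.* Choose $Z\neq\emptyset$ so that, off $Z$, $\psi$ is $C^2$ with locally constant sign. Where $\psi\ne0$, require also that $q_i=\partial_i\psi/\psi$ and $\partial_iq_i$ have locally constant signs.

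Let $\psi(y)\ne0$ and $r=\operatorname{dist}(y,Z)>0$. In one of the two directions along the $i$th axis, $|q_i|$ is nondecreasing for a distance $r/2$. So the largest ratio between the values of $\psi$ at $y$ and $y\pm re_i/2$ is at least $\exp(r|q_i(y)|/2)$.

Suppose $r|q_i|$ is unbounded over the family. The infimum of this ratio subject to $r|q_i|\ge T$ is then a finite definable function of $T$ that is at least $e^{T/2}$. This contradicts polynomial boundedness. ∎

**Lemma 3.** *Let $B$ be bounded, open and convex, let $I$ be an interval, and let all data be definable. In (a)–(c), families are allowed, and there are a bounded continuous nondecreasing definable function $\Theta$ and finitely many exceptional values with the stated property.*

*(a) If $\psi(x,w)$ is bounded and $C^1$ on an open subset of $B\times I$, then $|\partial_w\psi|\le\Theta'(w)(1+\|\nabla_x\psi\|)$ for nonexceptional $w$.*

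*(b) If $\psi$ is bounded on $B\times I$ and uniformly Lipschitz in $x$, then $|\psi(x,w)-\psi(x,w')|\le|\Theta(w)-\Theta(w')|$ whenever $[w,w']$ contains no exceptional value.*

*(c) If $\varphi$ is $C^1$ on an open subset of $B$, then $\Theta'(\varphi(x))\|\nabla\varphi(x)\|\ge1$ whenever $\varphi(x)$ is nonexceptional.*

*(d) If a single function $\psi$ is $C^1$ on an open subset of $B\times(1,\infty)$, and $\nu>0$, then $|t\partial_t\psi|\le t^\nu|\psi|+\|\nabla_x\psi\|$ for all large $t$.*

*Proof.* For (a), put $q=|\partial_w\psi|/(1+\|\nabla_x\psi\|)$. Along a differentiable curve $x(w)$,

$$q\le\big|\tfrac{d}{dw}\psi(x(w),w)\big|+\|x'(w)\|.$$

By (T1), the integral of the right side is uniformly bounded over any definable family of curves. Hence $\sup_xq$ cannot be infinite on an interval, since we could then choose curves with $q\ge T$, definably in $T$.

Choose $x(w)$ attaining half the supremum. Let $\Theta$ be twice the accumulated variation of the coordinates of $(x(w),\psi(x(w),w))$, omitting jumps. It is definable because there are boundedly many monotone pieces. This proves (a).

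For (c), use the same argument with $q=1/\|\nabla\varphi\|$ on $\{\varphi(x)=w\}$. Here $q\le\|x'(w)\|$.

For (b), apply (a) on the open dense set where $\psi$ is $C^1$. For all but finitely many $w$, its fiber is dense in $B$. The Lipschitz bound then makes every $\psi(x,\cdot)$ continuous at $w$. Integrate in $w$ for generic $x$, extend to all $x$ by density, and multiply $\Theta$ by a constant.

If (d) fails, it fails for all large $t$ along a definable curve $x(t)$. Put $v(t)=\psi(x(t),t)$. Eventually $|tv'|\le t^\nu|v|$ and $\|tx'\|\le1$, so the chain rule gives a contradiction. ∎

**Lemma 4.** *Take a finite list of uniformly Lipschitz functions on $\mathbb R^N$, in a definable family, and a parameter $s>0$. There is a definable family of $C^1$ maps $R:E\to E$ with*

$$\|R(x)-x\|\lesssim s,\qquad\|R'\|\lesssim1,\qquad\operatorname{Lip}R'\lesssim1/s,$$

*such that, for every $\varphi$ in the list, $x\in E$, $\hat x\in\mathbb R^N$ and $g\in\partial\varphi(\hat x)$,*

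$$\|R'(x)\Pi g\|\lesssim(|\varphi(x)|+\|\hat x-x\|)/s.\tag{5}$$

*Proof.* Add the linear coordinates of $E^\perp$ to the list. Let $X\subset\mathbb R^{N+1}$ be the union of $\mathbb R^N\times\{0\}$ and the graphs of the listed functions. Stratify it by (T3).

*Normal components are Lipschitz.* Let $V$ be an $M$-Lipschitz field tangent to the strata in $X^{j-1}$. Put $V^\perp(x)=(I-P_x)V(x)$ on $X^j$. Along a chain $x_0,\dots,x_p$ from (T3),

$$V(x)=\sum_{i<p}P_{x_1}\cdots P_{x_i}\big(V(x_i)-V(x_{i+1})\big)+P_{x_1}\cdots P_{x_p}V(x_p).$$

The $i$th difference has norm at most $2Md_i$, and $d_p=\infty$. Thus (T3) gives

$$\|V^\perp(x)\|\lesssim Md_0,\qquad\|(P_x-P_{x'})V(x)\|\lesssim M\|x-x'\|.$$

Use the second bound when $\|x-x'\|<d_0$, and the first at both points otherwise. This shows that $V^\perp$ is $O(M)$-Lipschitz on $X^j$.

*Making a gradient tangent.* Split each $X^j\setminus X^{j-1}$ by (T2), and order the pieces by increasing $j$. Start from a linear coordinate $\chi$ of $E$, viewed as a function on $\mathbb R^{N+1}$. We correct it one piece at a time, maintaining

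$$|H-\chi|\lesssim s,\qquad\|\nabla H\|\lesssim1,\qquad\operatorname{Lip}\nabla H\lesssim1/s.$$

Suppose $V=\nabla H$ is tangent to the strata on the union $Y$ of the earlier pieces. Let $S$ be the next piece, and put $O=\{\operatorname{dist}(\cdot,S)\ge s\}$. The field equal to $V^\perp$ on $S$ and to zero on $Y\cup O$ is $O(1/s)$-Lipschitz.

For $x\in S$ it also satisfies $|\langle V^\perp(x),x'-x\rangle|\lesssim\|x-x'\|^2/s$. If $x'\in Y\cup O$, this follows from the Lipschitz bound. If $x'\in S$, integrate along the arc from (T2), whose velocity at each point is orthogonal to $V^\perp$ at that point.

Let $h$ be the extension from (T4). Every point is in $O$ or within $s$ of $S$, so $|h|\lesssim s$ and $\|\nabla h\|\lesssim1$. Replace $H$ by $H-h$. After boundedly many steps, $\nabla H$ is tangent to all strata.

*Restriction.* Write $\nabla H=(V,w)\in\mathbb R^N\times\mathbb R$. For almost every $x$, tangency gives

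$$w(x,0)=0,\qquad w(x,\varphi(x))=\langle V(x,\varphi(x)),\nabla\varphi(x)\rangle.$$

Hence $|\langle V(x,0),\nabla\varphi(x)\rangle|\lesssim|\varphi(x)|/s$. Limits and convex combinations extend this to every $x$ and every Clarke subgradient.

Applied to the coordinates of $E^\perp$, this shows that $V(x,0)\in E$ for $x\in E$. Take the functions $H(\cdot,0)|_E$ as the coordinates of $R$. Comparing $V(x,0)$ with $V(\hat x,0)$ gives (5). ∎

### C. Sheets and levels

This subsection allows any $\alpha\in[0,1]$. Put $d=\dim E$, normalize $\Phi(0,t)=0$, and restrict to the event that the iterates lie in a fixed open ball. Countably many such events suffice. All statements concern large $t$, and we often omit $t$ from the notation.

Fix $\nu\in(0,1/2)$. The *scales* are the finitely many functions $s=t^{-i\nu}$, with $i$ an integer and $0\le i\le2/\nu$.

**Sheets.** A *$j$-sheet* is a set $\Gamma=\iota(B_\Gamma,t)$ of the following kind. The set $B_\Gamma\subset\mathbb R^j$ is a closed ball. The map $\iota(\cdot,t):\mathbb R^j\to E$ is definable, uniformly Lipschitz and uniformly bounded on $B_\Gamma$. It satisfies $\pi\iota=\mathrm{id}$ for a fixed orthogonal projection $\pi$ onto a subspace of $E$ identified with $\mathbb R^j$. Put $\varphi_\Gamma=\Phi\circ\iota$.

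We choose finitely many sheets by descending induction on $j$. The only $d$-sheet is the closure of our ball. Suppose the sheets of dimension at least $j\ge1$ have been chosen. For each $j$-sheet $\Gamma$, proceed as follows.

For each scale $s$, let $R_{\Gamma,s}$ be given by Lemma 4. The list consists of $(\Phi-\varphi_\Gamma\circ\pi)/\Lambda$ and the coordinates of $\mathrm{id}-\iota\pi$ for all sheets of dimension at least $j$. By (5), $R_{\Gamma,s}'$ annihilates the normal space of each such sheet wherever its parametrization is $C^1$.

By Lemma 2, choose a closed set $Z_\Gamma\subset B_\Gamma$ of dimension less than $j$ that contains the boundary of $B_\Gamma$. We require that, off $Z_\Gamma$, the maps $\iota$ and $\varphi_\Gamma$ are jointly $C^2$ in $(y,t)$ and

$$\|\nabla^2\varphi_\Gamma\|\lesssim\|\nabla\varphi_\Gamma\|/r,\qquad\|(R_{\Gamma,s}\circ\iota-\iota)'\|\lesssim s/r,\tag{6}$$

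where $r=\operatorname{dist}(\cdot,Z_\Gamma)$.

Put $e=r\|\nabla\varphi_\Gamma\|$. Choose a closed set $Z'_\Gamma\supset Z_\Gamma$ in $B_\Gamma$, of dimension less than $j$, off which $r$ and $e$ are $C^1$ and $\langle\nabla e,\nabla r\rangle$ has locally constant sign. Finally, cover $\iota(Z'_\Gamma)$ by $(j-1)$-sheets, using (T2) and McShane's Lipschitz extension formula. The $0$-sheets are points.

**Lemma 5.** *Let $y\in B_\Gamma\setminus Z_\Gamma$, $p=\iota(y)$, $v=\nabla\varphi_\Gamma(y)$ and $A=\|v\|$. Let $R=R_{\Gamma,s}$, $x\in E$ and $g\in\partial\Phi(\hat x)$. Suppose that, as $t\to\infty$,*

$$\|x-p\|=o(s),\qquad s=o(r(y)),\qquad|\Phi(x)-\Phi(p)|+\Lambda\|\hat x-x\|=o(As).$$

*Then $\|R'(x)\Pi g\|\lesssim A$ and $\langle v,\pi R'(x)\Pi g\rangle\gtrsim A^2$.*

*Proof.* Since $A\lesssim\Lambda$, we have $\|\hat x-p\|=o(s)$. By (6), $\nabla\varphi_\Gamma=v+o(A)$ within distance $s$ of $y$. Apply (5) to $(\Phi-\varphi_\Gamma\circ\pi)/\Lambda$ to obtain

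$$R'(x)\Pi g=R'(p)\pi^Tv+o(A).$$

Let $P$ be the tangent projector of $\Gamma$ at $p$. The map $R'(p)$ annihilates normal vectors, so (6) gives $R'(p)=P+o(1)$. Finally, $\|P\pi^Tv\|\gtrsim A$, because the tangent vector $\iota'(y)v$ has norm $O(A)$ and inner product $A^2$ with $\pi^Tv$. ∎

**Levels.** Let $B_0\subset E$ be an open ball about the origin, of radius $\rho$, that contains all sheets. For each scale $s$ and each $c\in[-\rho\Lambda,\rho\Lambda]$, apply Lemma 4 to $(\Phi-c)/\Lambda$.

Apply Lemma 3(b) to the resulting maps on $B_0$, with $w=c$ and with $t$ as a parameter. Apply Lemma 3(c) to each $\varphi_\Gamma$ off $Z_\Gamma$. Let $\Psi(c,t)$ be the sum of $c/\Lambda$ and all the resulting functions $\Theta$. It is bounded, and it is continuous and strictly increasing in $c$.

Choose definable *special levels*

$$-\rho\Lambda=c_0(t)<\dots<c_q(t)=\rho\Lambda.$$

Include all exceptional values and the values of $\Phi$ at the $0$-sheets. By Lemma 2, we can include enough further levels that between them $\Psi$ is jointly $C^2$ and $|\Psi_{cc}|\lesssim\Psi_c/\min_i|c-c_i|$.

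Rescale $\Psi$ affinely on $[c_i,c_{i+1}]$ so that its range is $[i,i+1]$. The scaling factors are bounded below. Denote the inverse map by $c(u,t)$, where $u\in[0,q]$ is the *label*. Put

$$\mu=\partial_uc,\qquad\Delta(u,t)=\min_i|c(u,t)-c_i(t)|.$$

Write $R_s^u(x,t)$ for the map associated with the level $c(u,t)$. It is uniformly Lipschitz in $(x,u)$ on each $B_0\times(i,i+1)$. For noninteger $u$,

$$\Delta\lesssim\mu\lesssim\Lambda,\qquad\mu(u,t)\lesssim\|\nabla\varphi_\Gamma(y,t)\|\ \text{ if }y\notin Z_\Gamma\text{ and }\varphi_\Gamma(y,t)=c(u,t).\tag{7}$$

For the first inequality, note that $\partial u/\partial c$ varies by a bounded factor over an interval of levels of length $\Delta$, on which $u$ increases by at most one. The other inequalities follow from the definition of $\Psi$.

On $(i,i+1)$, each $\psi\in\{\mu,\ c-c_i,\ c_{i+1}-c\}$ satisfies

$$|\partial_u\log\psi|\lesssim\mu/\Delta,\qquad|t\partial_t\log\psi|\lesssim t^\nu+\mu/\Delta.\tag{8}$$

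The first bound uses the estimate on $\Psi_{cc}$. The second then follows from Lemma 3(d).

**Slow motion.** Apply Lemma 3(a),(b) with $w=t$, together with (T1). We obtain $\varepsilon>0$ such that, uniformly in $x\in B_0$, $y\in B_\Gamma$ and $u$,

$$\iota,\ r,\ R_{\Gamma,s},\ R_s^u,\ \Phi/\Lambda,\ c/\Lambda\quad\text{change at rate at most }t^{-1-\varepsilon}.\tag{9}$$

Moreover, if $y\notin Z_\Gamma$, $u$ is not an integer and $|\varphi_\Gamma(y,t)-c(u,t)|<1$, then

$$|t\partial_t(\varphi_\Gamma-c)|\le t^{-\varepsilon}(1+\|\nabla\varphi_\Gamma\|+\mu).\tag{10}$$

For each of these maps $R$, Taylor's formula gives

$$\|R(x_{l+1},l+1)-R(x_l,l)-R'(x_l,l)(x_{l+1}-x_l)\|\lesssim l^{-1-\varepsilon}+\|x_{l+1}-x_l\|^2/s.\tag{11}$$

Define $U_k$ by $c(U_k,k)=\Phi(x_k,k)$, and set

$$\Delta_k=\Delta(U_k,k),\qquad Y_k(u)=\Phi(x_k,k)-c(u,k),\qquad\tau(k,k')=\sum_{k\le l<k'}\frac1l.$$

**Lemma 6.** *Suppose (3) holds eventually and $\sum\|x_{k+1}-x_k\|^2<\infty$. Suppose that for some $\omega>0$ and all large $k$:*

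*(a) If $\Delta_k<k^{-\omega}$ and $c_i(k)$ is a nearest special level, then $Y_{k+1}(i)\le2(k+1)^{-\omega}$.*

*(b) If $\Delta_k\ge k^{-\omega}$, there are $k'\in(k,2k]$ and $w>0$ with*

$$U_{k'}\le U_k-w,\qquad\Delta_k\,\tau(k,k')\lesssim w.$$

*Moreover, $\Delta(\cdot,k)\ge\Delta_k/2$ on $[U_k-w,U_k]$, and $\Delta_l\le2\Delta_k$ for $k\le l<k'$.*

*Then $x_k$ converges, outside a null event.*

*Proof.* Partition the late iterations into consecutive blocks $[k,k')$, taking $k'=k+1$ in case (a). Let

$$J(t)=\{u:\Delta(u,t)>2t^{-\omega}\},\qquad V_k=|J(k)\cap[0,U_k]|,$$

where $|\cdot|$ is Lebesgue measure. The set $J(t)$ is a finite union of intervals with bounded, eventually monotone endpoints. Hence the numbers $\epsilon_k=|J(k)\triangle J(k')|$ are summable over the blocks.

On every block, $V_{k'}\le V_k+\epsilon_k$. In case (a) this holds because $V_k=|J(k)\cap[0,i]|$ and $V_{k'}\le|J(k')\cap[0,i]|$. In case (b) it follows from $U_{k'}\le U_k$.

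If $\Delta_k>4k^{-\omega}$, then $[U_k-w,U_k]\subset J(k)$, so $V_{k'}\le V_k+\epsilon_k-w$. The numbers $w$ are therefore summable over these blocks. On all other blocks, $\Delta_l\lesssim l^{-\omega}$. It follows that

$$\sum_k\Delta_k/k<\infty.$$

Now fix a constant $s\in(0,1]$, and apply Lemma 4 to all the functions $(\Phi-c_i)/\Lambda$. The resulting map satisfies

$$\|R'(x_k,k)\Pi g_k\|\lesssim(\Delta_k+k^{-\kappa})/s.$$

By Lemma 3(b), it also satisfies (11), with some exponent $\varepsilon>0$ of its own. The martingale $\sum R'(x_k,k)\xi_k$ converges almost surely, so $R(x_k,k)$ converges. The limit set of $x_k$ therefore has diameter $O(s)$, with a constant independent of $s$. Let $s\to0$ along a sequence. ∎

### D. Convergence

We prove Theorem 2 by verifying the hypotheses of Lemma 6. Decrease $\kappa$ so that $\kappa\le\min(1/2,1-2\alpha)$. Carry out the constructions above with $\nu=\kappa/(80d+44)$, and then set $\omega=\min(\nu,\varepsilon/3)$. By (3) and (9),

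$$\|x_{l+1}-x_l\|^2\lesssim l^{-1-\kappa},\qquad\Lambda(l)^2/l\lesssim l^{-\kappa},\qquad|Y_{l+1}(u)-Y_l(u)|\lesssim l^{-\kappa}.\tag{12}$$

This gives square summability and condition (a).

By Azuma's inequality and the Borel–Cantelli lemma, almost surely for all large $k_1$ and all $k_2\in[k_1,2k_1]$,

$$\Big\|\sum_{k_1\le l<k_2}R'(x_l,l)\xi_l\Big\|\lesssim\sqrt{k_1^{-\kappa}\,\tau(k_1,k_2)\log k_1}.\tag{13}$$

Here $R$ ranges over the maps $R_{\Gamma,s}$ and $R_s^{U_{k_1}}$. This is a finite list that is known at time $k_1$; we set $U_{k_1}=0$ if the iterate is outside our ball. The rest of the argument is pathwise.

Fix a large $k$ with $\Delta_k\ge k^{-\omega}$, and put

$$K=k^\nu,\qquad\eta_*=k^{-\kappa/2},\qquad\bar h=k^{-\kappa/4},\qquad\mu_0=\mu(U_k,k).$$

Then $K^{20d}\eta_*=K^{-11}\bar h$ and $\mu_0\gtrsim\Delta_k\ge1/K$. Consider the box

$$Q=\{(u,t):\ \mu_0|u-U_k|\le\bar h,\ \ 0\le\mu_0^2\log(t/k)\le\bar h\}.$$

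Integrate (8) from $(U_k,k)$, for as long as the three functions there stay within a factor of two of their initial values. Their logarithms change by $O(K^3\bar h)=o(1)$. Thus $Q$ contains no integer label, and on $Q$,

$$t\le2k,\qquad\mu=(1+o(1))\mu_0,\qquad\Delta=(1+o(1))\Delta_k.\tag{14}$$

Let $k^*$ be the first $l>k$ at which $\mu_0|U_l-U_k|$ or $\mu_0^2\log(l/k)$ exceeds $\bar h/2$. By (12) and (14), up to time $k^*$ one step changes $\mu_0U_l$ and $\mu_0^2\log l$ by $O(k^{-\kappa})$. Hence $(U_l,l)\in Q$ for $k\le l\le k^*$. For these $l$,

$$Y_l(u)=(1+o(1))\mu_0(U_l-u)\quad\text{whenever }(u,l)\in Q.\tag{15}$$

Call $y\in B_\Gamma\setminus Z_\Gamma$ an *$\eta$-anchor* of $x_l$ on $\Gamma$ if, at time $l$ and with $A=\|\nabla\varphi_\Gamma(y)\|$,

$$|\Phi(x_l)-\varphi_\Gamma(y)|\le\eta,\qquad A\|x_l-\iota(y)\|\le\eta,\qquad A\,r(y)\ge K^9\eta.$$

An anchor is thus a nearby point of a sheet around which $\varphi_\Gamma$ is nearly affine.

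**Lemma 7.** *Let $k\le l\le k^*$ and $\eta_*\le\eta\le K^{10d}\eta_*$. Put $\eta_j=K^{10(d-j)}\eta$. For some $j\ge1$, the point $x_l$ has an $\eta_j$-anchor on a $j$-sheet.*

*Proof.* Freeze time at $l$, and start from $x_l$ on the $d$-sheet. At a point $\iota(y)$ of a $j$-sheet, do the following.

- If $y\in Z'_\Gamma$, pass to a $(j-1)$-sheet containing the point.
- Otherwise, if $e(y)\ge K^9\eta_j$, stop.
- Otherwise, follow an integral curve of $\pm\nabla r$, with the sign that makes $e$ nonincreasing. Since $r$ changes at unit rate, the curve reaches $Z'_\Gamma$ after a finite length.

Along such a curve $e\le\eta_{j-1}/K$. So $\Phi$ varies on it by at most

$$\int_0^C\min\{C\Lambda,\ \eta_{j-1}/(Kr)\}\,dr\lesssim\eta_{j-1}\log k/K.$$

The walk cannot reach a $0$-sheet, since that would give $\Delta_l\le\eta_0$, contrary to (14). It therefore stops at a point $p=\iota(y)$ of a $j$-sheet $\Gamma$ with $j\ge1$. The first and third anchor conditions hold there. All earlier arcs satisfy $e\le\eta_j/K$.

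Put $\ell=\eta_j/A$, and suppose that $\|x_l-p\|>\ell$. One of the at most $d$ arcs then has a subarc of length $\gtrsim\ell$ within distance $\ell$ of $p$. Call its sheet $\tilde\Gamma$. At some interior point $z$ of this subarc, the function $r$ of $\tilde\Gamma$ is $\gtrsim\ell$. Hence $\|\nabla\varphi_{\tilde\Gamma}\|\lesssim A/K$ there.

Since $k^{-1}\lesssim\ell\lesssim K^{-9}$, there is a scale with $K\ell\lesssim s\lesssim K^2\ell$. The vector

$$V=R'_{\Gamma,s}(z)^T\pi^T\nabla\varphi_\Gamma(y)$$

is tangent to $\tilde\Gamma$ and has norm $O(A)$. By Clarke's chain rule, some $g\in\partial\Phi(z)$ satisfies $|\langle g,V\rangle|\lesssim A^2/K$. But Lemma 5 applies at $z$ and gives $\langle g,V\rangle\gtrsim A^2$. This contradiction proves the second anchor condition. ∎

**Lemma 8.** *Let $k\le k_1\le k^*$, and let $x_{k_1}$ have an $\eta$-anchor on $\Gamma$, where $\eta_*\le\eta\le K^{20d}\eta_*$. Put $u=U_{k_1}$. There is a number $h$, with $K^2\eta\lesssim h\le K^3\eta$, that has the following property. If $k_1\le k_2\le k^*$ and $|Y_l(u)|\le h$ for $k_1\le l<k_2$, then:*

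*(a) $\tau(k_1,k_2)\lesssim h/\mu_0^2$;*

*(b) if $x_{k_2}$ also has an $\eta$-anchor on $\Gamma$, then $Y_{k_2}(u)\le C\eta$.*

*Proof.* Let $y$ be the anchor. Put $v=\nabla\varphi_\Gamma(y,k_1)$, $A=\|v\|$, $\ell=\eta/A$ and $r_0=r(y,k_1)\ge K^9\ell$. By (7) and (14), $A\gtrsim\mu_0\gtrsim k^{-\omega}$. In particular,

$$A\gtrsim1/K,\qquad k^{-\varepsilon}=o(A),\qquad k^{-\varepsilon}(1+A)=o(A^2).$$

Choose $s=K^{-i}\in[K^2\ell,K^3\ell)$ and $s'=Ks$. We use the same letters for the corresponding scales, which stay within a factor of four of these values on $[k,2k]$. Set $h=\vartheta As$, where the constant $\vartheta\in(0,1)$ is fixed below. Write $\tau=\tau(k_1,k_2)$, and assume for now that

$$\tau\le2s/(\vartheta A).\tag{16}$$

For $R=R_s^u$ and for $R=R_{\Gamma,s'}$, estimates (11)–(13) give

$$R(x_{k_2},k_2)-R(x_{k_1},k_1)=-\sum_{k_1\le l<k_2}\tfrac1lR'(x_l,l)\Pi g_l+o(A\tau+\ell).\tag{17}$$

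Here we used $k^{-\kappa}/s=o(A)$ and $\sqrt{\eta\tau}\le A\tau+\ell$.

*The iterates move little.* For $R=R_s^u$, (5) gives $\|R'\Pi g_l\|\lesssim\vartheta A$. Hence

$$\|x_{k_2}-x_{k_1}\|\lesssim s+\vartheta A\tau\lesssim s.\tag{18}$$

The same bound holds at all intermediate times.

*The sheet moves little.* By (9), $\iota(y,t)$ and $r(y,t)$ change by $o(A\tau)=o(s)$ on $[k_1,k_2]$. Lemma 3(d) and (6) give $\|t\partial_t\nabla\varphi_\Gamma\|\lesssim(K+1/r_0)\|\nabla\varphi_\Gamma\|$ at $y$. Also $(K+1/r_0)\tau=O(K^{-5})$ and $s/r_0\le K^{-6}$. Therefore

$$\|\nabla\varphi_\Gamma(y',t)-v\|=O(AK^{-5})\quad\text{for }\|y'-y\|\lesssim s,\ t\in[k_1,k_2].\tag{19}$$

Integrating (10) now gives, for these $t$,

$$|\varphi_\Gamma(y,t)-c(u,t)|\le\eta+o(A^2\tau).\tag{20}$$

The right side is $o(As)=o(1)$, so (10) remains applicable throughout.

*There is a definite drift.* By (18)–(20), Lemma 5 applies with scale $s'$ at every time $l\in[k_1,k_2)$. Put $H=\langle v/A,\pi R_{\Gamma,s'}\rangle$. Then (17) and (19) give

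$$H(x_{k_2},k_2)-H(x_{k_1},k_1)\le-A\tau/C+o(\ell).\tag{21}$$

The function $H$ is uniformly Lipschitz in $x$, and it changes by $o(A\tau)$ in time. Comparing (18) with (21) yields $A\tau\le C_1(s+\vartheta A\tau)$, where $C_1\ge1$ does not depend on $\vartheta$.

Fix $\vartheta=1/(3C_1)$. Then (16) implies the stronger bound $\tau\le s/(2\vartheta A)$. By (12), one step adds only $o(s/A)$ to $\tau$. Induction on $k_2$ therefore removes assumption (16). Since $s/A\lesssim h/\mu_0^2$, part (a) follows.

For (b), let $y'$ be the second anchor. Then $\|y'-y\|\le K^{-9}r(y',k_2)+O(s)$. Since $r$ is 1-Lipschitz, this gives $\|y'-y\|=o(r_0)$. By (6) and (19), the slope at $y'$ is $(1+o(1))A$. Consequently,

$$\|x_{k_2}-\iota(y',k_2)\|\le2\ell,\qquad\|y'-y\|\lesssim s.$$

By (6) and (9), the left side of (21) equals

$$\langle v/A,y'-y\rangle+O(\ell+ss'/r_0)+o(A\tau),$$

and $ss'/r_0\le\ell$. Thus $\langle v,y'-y\rangle\le-A^2\tau/(2C)+O(\eta)$. Finally, (19) and (20) give

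$$Y_{k_2}(u)\le\eta+\varphi_\Gamma(y',k_2)-c(u,k_2)\le\langle v,y'-y\rangle+O(\eta)+o(A^2\tau)\le O(\eta).\qquad∎$$

**Lemma 9.** *For $k\le l\le k^*$, we have $\mu_0(U_l-U_k)<K^{10d}\eta_*$.*

*Proof.* Put $\eta_j=K^{10(d-j)}\eta_*$. The *type* of a time $l$ is the largest $j$ for which $x_l$ has an $\eta_j$-anchor on a $j$-sheet. By Lemma 7, every time in $[k,k^*]$ has type at least one.

We prove by descending induction that $\mu_0U$ cannot rise by $K\eta_j$ over an interval in which all times have type at least $j$. For $j=d+1$ there is no such interval. The case $j=1$ implies the lemma.

Suppose such a rise occurs, and measure heights from the initial value. Each step is smaller than $\eta_j$. After shortening the interval, the heights go from at most zero to at least $K\eta_j$ and stay in $[-\eta_j,(K+1)\eta_j]$.

Let $M$ be the number of $j$-sheets, and put $h_i=iK\eta_j/(M+2)$ for $1\le i\le M+1$. Consider the first time that the height exceeds $h_i+\eta_j$, and the last earlier time that it is at most $h_i$. Between these times the height stays within $2\eta_j$ of $h_i$, and it rises by more than $\eta_j\ge K\eta_{j+1}$. By induction, this subinterval contains a time of type exactly $j$.

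The $M+1$ times so obtained increase with $i$. Two of them, $k_1<k_2$, have anchors on the same sheet. By (15), $Y_{k_2}(U_{k_1})\gtrsim K\eta_j$, while $|Y_l(U_{k_1})|\le2K\eta_j$ between the two times. This contradicts Lemma 8(b). ∎

*Proof of Theorem 2.* Apply Lemma 7 at time $k$ with $\eta=K^{10d}\eta_*$. Let $h$ be given by Lemma 8 for the resulting anchor. Then $K^{10d}\eta_*=o(h)$ and $h=o(\bar h)$.

Let $k'$ be the first time at which $|Y_{k'}(U_k)|>h$, or $k^*$ if that comes earlier. By (12) and Lemma 8(a),

$$|Y_{k'}(U_k)|\le2h,\qquad\tau(k,k')\lesssim h/\mu_0^2.$$

These bounds rule out $k'=k^*$. By Lemma 9 and (15), $Y_{k'}(U_k)<-h$. Thus $U_{k'}\le U_k-w$ with $w=h/(2\mu_0)$. Since $\Delta_k\lesssim\mu_0$, we have $\Delta_k\tau(k,k')\lesssim w$. The remaining requirements of Lemma 6(b) follow from (14). ∎

### E. Convergence of the agents and properties of the limit

*Proof of Theorem 1(i).* Work on the event that the iterates stay in a fixed ball. Extend the losses from a larger ball to globally Lipschitz definable functions. Replace $\delta M^k$ by zero when $\mathbf x^k$ is outside the fixed ball. Then $\zeta^k-\gamma_k\delta M^k$ satisfies the noise bound of Theorem 2 whenever $a>1/2$.

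We use the auxiliary objective $F_d(\mathbf x)=\sum_if_i(x_i)$ of [1]. Its subdifferential is $\prod_i\partial f_i(x_i)$. Write $\gamma_t$ and $\beta_t$ for the schedules at real times.

*Case 1: $b<2a-1$.* Here $a>1/2$. Let $E$ be the consensus subspace, and take

$$x_k=\Pi\mathbf x^k,\qquad\hat x_k=\mathbf x^k,\qquad\Phi=t\gamma_tF_d.$$

Since $\Pi L=0$, the recursion in (3) holds with $\alpha=1-a$. By Lemma 1,

$$\Lambda(k)\|\hat x_k-x_k\|=O\big(k^{1-2a+b}+k^{1-a+b/2-\sigma}\sqrt{\log k}\big).$$

Both exponents are negative, so Theorem 2 applies.

*Case 2: $W=W^T$ and (I) holds.* Choose $\alpha$ with $\max(1-a,1-\sigma)<\alpha<1/2$. Take $E=\mathbb R^{nm}$, $x_k=\hat x_k=\mathbf x^k$, and

$$\Phi(\mathbf x,t)=t\gamma_tF_d(\mathbf x)+\min_{\mathbf w}\big\{\tfrac12t\beta_t\langle\mathbf w,L\mathbf w\rangle+t^\alpha\|\mathbf x-\mathbf w\|\big\}.$$

This function is definable and $O(t^\alpha)$-Lipschitz. By symmetry, the convex quadratic has gradient $t\beta_tL\mathbf x$. The minimum coincides with the quadratic wherever this gradient has norm less than $t^\alpha$. Lemma 1 gives $k\beta_k\|L\mathbf x^k\|=o(k^\alpha)$. So (2) eventually has the form (3), and Theorem 2 applies.

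*Case 3: $W=W^T$ and (II) holds.* On the larger ball, take

$$\Phi(\mathbf x,t)=t\gamma_tF_d(\mathbf x)+\tfrac12t\beta_t\langle\mathbf x,L\mathbf x\rangle,$$

and extend it definably with Lipschitz constant $O(t)$. Then (3) holds with $E=\mathbb R^{nm}$, $x_k=\hat x_k=\mathbf x^k$ and $\xi_k=0$. We verify Lemma 6 directly.

Since $\Phi$ is $C^1$ on the ball, Lemma 3(a) gives (10) for $\Phi-c(u,t)$ at all of its points. It gives the same bound for $\Phi-c_i(t)$, without the term $\mu$. Decrease $\varepsilon$ to cover these bounds and to ensure $\varepsilon\le a$. Put $\omega=\varepsilon/3$.

Let $A=\|\nabla\Phi(x_k,k)\|$. By Lemma 1, $A\lesssim k^{1-a}$, and $\|\partial_t\nabla\Phi\|\lesssim k^{-a}$ on $[x_k,x_{k+1}]\times[k,k+1]$. Since $\|L\|\le2-\lambda$, the descent lemma gives, for large $k$,

$$\Phi(x_{k+1},k)-\Phi(x_k,k)\le-\lambda A^2/(3k).\tag{22}$$

If $\Delta_k<k^{-\omega}$, let $u=i$ label a nearest special level. Otherwise let $u=U_k$ and $\mu_0=\mu(U_k,k)$. In the latter case, (7) and continuity give $\Delta_k\lesssim\mu_0\lesssim A$. By (8), both $\mu$ and $\Delta$ are then constant up to a factor $1+o(1)$ for labels within $\Delta_k/k$ of $U_k$ and times in $[k,k+1]$.

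In either case, first advance time at $x_k$ using (10), and then move to $x_{k+1}$. With (22) and the bound on $\partial_t\nabla\Phi$, this yields

$$Y_{k+1}(u)-Y_k(u)\le\tfrac1k\big(-\tfrac\lambda3A^2+Ck^{-\varepsilon}(1+A)\big).$$

The right side is at most $O(1/k)$, which proves condition (a). If $\Delta_k\ge k^{-\omega}$, it is at most $-\lambda A^2/(4k)$. Since $A^2\gtrsim\mu_0\Delta_k$, condition (b) holds with $k'=k+1$ and $w=\Delta_k/(C'k)$, for a large constant $C'$.

It remains to check square summability. Put $\mathcal E_k=\Phi(x_k,k)/(k\gamma_k)$, which is bounded below. By (22) and Lemma 1,

$$\mathcal E_{k+1}\le\mathcal E_k-\frac{\lambda}{3\gamma_k}\|x_{k+1}-x_k\|^2+O(k^{-1+b-a}).$$

Hence $\sum\|x_{k+1}-x_k\|^2<\infty$, and Lemma 6 applies.

*The limit.* In all three cases, Lemma 1 shows that the agents share a limit $\theta^*$. Sum (2) over the agents. The noise series converges, so $\sum_k\gamma_k\sum_ig_i^k$ converges. Since $\sum\gamma_k=\infty$, the $\gamma$-weighted averages of $\sum_ig_i^k$ tend to zero. By upper semicontinuity, they also approach the compact convex set $\sum_i\partial f_i(\theta^*)$. This set therefore contains zero. ∎

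## V. Rotation under Nonsymmetric Mixing

*Proof of Theorem 1(ii).* Identify $\mathbb R^2$ with $\mathbb C$. The matrix $L-L^T$ is nonzero and annihilates $\mathbf 1$. Hence some zero-sum vector $p\in\mathbb C^n$ has $\operatorname{Im}(p^*Lp)\ne0$. Put $v=Lp$. For a small $\epsilon>0$, define

$$f_i(\theta)=\frac\epsilon4(|\theta|^2-1)^2+\frac\epsilon2\operatorname{Re}(v_i\bar\theta^{\,2}).$$

Then $\nabla f_i=\epsilon(|\theta|^2-1)\theta+\epsilon v_i\bar\theta$. Since $\sum v_i=0$, the minimizers of $F$ form the unit circle.

Start every agent at $1$. Let $m_k$ be the mean iterate, and put $\rho_k=\gamma_k/\beta_k$. While all iterates have modulus at most two, (4) gives $\|\mathbf z^k\|\le C\epsilon\rho_k$, with $C$ independent of $\epsilon$. Taylor expansion and $\sum_iz_i^k=0$ give

$$m_{k+1}=m_k-\epsilon\gamma_k\Big((|m_k|^2-1)m_k+\frac1n\sum_iv_i\overline{z_i^k}+O(\|\mathbf z^k\|^2)\Big).\tag{23}$$

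For $|m_k|\in[1/2,3/2]$ and small $\epsilon$, it follows that

$$\big||m_{k+1}|-1\big|\le(1-\tfrac34\epsilon\gamma_k)\big||m_k|-1\big|+C\epsilon^2\gamma_k\rho_k.$$

Fix $\epsilon$ small enough. By induction, $|m_k|\in[1/2,3/2]$ and $\|\mathbf z^k\|\le1/2$ for all $k$. Since $\rho_k\to0$ and $\sum\gamma_k=\infty$, we also obtain $|m_k|\to1$.

The disagreement satisfies

$$\mathbf z^{k+1}=(I-\beta_kL)\mathbf z^k-\epsilon\gamma_k\bar m_kLp+O(\gamma_k\rho_k).$$

Thus $\mathbf w^k=\mathbf z^k+\epsilon\rho_k\bar m_kp$ satisfies

$$\mathbf w^{k+1}=(I-\beta_kL)\mathbf w^k+O(\gamma_k\rho_k+\rho_k/k).$$

The error is $o(\gamma_k)$, so (4) gives $\mathbf w^k=o(\rho_k)$. Substituting into (23),

$$\frac{m_{k+1}}{m_k}=1-\epsilon\gamma_k(|m_k|^2-1)+\gamma_k\rho_k\Big(\frac{\epsilon^2}{n}p^*Lp+o(1)\Big).$$

Taking arguments,

$$\arg\frac{m_{k+1}}{m_k}=\frac{\gamma_k^2}{\beta_k}\Big(\frac{\epsilon^2}{n}\operatorname{Im}(p^*Lp)+o(1)\Big).$$

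These increments tend to zero and eventually have one sign. Their sum diverges because $b\ge2a-1$. Hence $m_k$ accumulates at every point of the unit circle. Since $\mathbf z^k\to0$, so does every agent. ∎

## VI. Conclusion

For power-law schedules and tame losses, we determined when bounded runs of the distributed subgradient method are guaranteed to converge to a point. The result covers nonsmooth stochastic problems for $a>1/2$ and smooth noiseless problems for all $a\in(0,1]$. When $\sum\gamma_k^2/\beta_k$ is finite, every matrix satisfying Assumption 1 gives convergence. When the sum diverges, exactly the symmetric ones do.

The analysis does not establish boundedness of the iterates or a rate of convergence. For losses that are not Clarke regular, it identifies the limit only as a zero of $\sum_i\partial f_i$. Time-varying networks and irregular schedules are not covered.
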